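# Finite Gain Forces Mixed Oscillator and Finite-Level Commutation Relations in Observable, Nondegenerate Bilinear Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physical realizability conditions for quantum stochastic differential equations (QSDEs) are usually derived after the commutation relations of the system variables have been prescribed. Here these relations are left free. The systems considered are bilinear QSDEs with additive and multiplicative noise, finitely many possibly unbounded variables, identity scattering, and all output fields retained. It is shown that an observable, physically realizable system of this kind has finite gain and no classical variables if and only if it is a finite-level system driving a stable linear quantum system. In particular, its variables then generate the tensor product of a matrix algebra and an oscillator algebra. A second theorem assumes no internal model. If a unitary scattering operator conserves photon number, and its mean response to coherent light is that of a finite-dimensional bilinear system with Hurwitz state matrix and identity feedthrough, then it is realized by such a cascade.

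## I. Introduction

State space methods apply to an open quantum system when its Heisenberg equations close on finitely many variables. Harmonic oscillators close on linear QSDEs, and finite-level systems on bilinear ones. The equations of each type that describe a quantum system are singled out by *physical realizability conditions* [4], [11]. Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James [5] obtained such conditions for a two-level system driving an oscillator. They viewed this as a first look at a larger problem, the full characterization of bilinear QSDEs with additive and multiplicative noise as open quantum systems.

The difficulty in that problem is that the system variables are not given. They might obey the relations of a noncompact Lie algebra, nonlinear relations, or relations with no name. Every unitary representation of a Lie group carries a physically realizable bilinear QSDE, so the supply of candidates is large.

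The closest earlier results fix the variables first. Closed moment equations for oscillators with quadratic coupling were characterized in [19], and related closure conditions appear in [22]. Variables whose products are affine in the variables are treated in [20]. Nonlinear QSDEs in canonical variables are studied in [7], [14], and quantum Volterra series in [21]. Exact reduction of controlled finite-level models is developed in [9], and finite-dimensional filters for one mode with a polynomial Hamiltonian are classified in [6]. For linear annihilation-operator systems, a criterion that involves only the transfer function is available: a minimal realization is physically realizable exactly when it is lossless bounded real [13].

This paper has two goals. The first is to solve the characterization problem for systems of *finite gain*, the property underlying small gain and $H^\infty$ methods. Take identity scattering, retain all outputs, and suppose that the system is observable and has no classical variables. Then finite gain forces the variables to split into matrices and canonical pairs. It also forces the dynamics to be a cascade, with the matrices upstream and the oscillators linear. The architecture postulated in [5], with $d$ levels in place of two, is therefore the only one in this class. The second goal is a nonlinear counterpart of the realization theorem for lossless transfer functions, starting from a scattering operator and its mean response alone.

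The remaining sections are arranged as follows. Section II introduces the models, and Section III collects the algebraic tools. Section IV states the structure theorem, and Section V the input–output theorem. Section VI concludes. All proofs are in the appendix.

## II. Open Quantum Systems and Bilinear QSDEs

### A. Notation

Operators and their adjoints act on a common invariant dense domain in a Hilbert space. Scalars are identified with multiples of the identity. Write
$$\operatorname{ad}(X)Y=i[X,Y],\qquad X\circ Y=\tfrac12(XY+YX).$$
A *state* on a $*$-algebra is any linear functional $\omega$ with $\omega(1)=1$ and $\omega(X^*X)\ge0$. A *$*$-derivation* is a derivation that commutes with the adjoint.

Let $J$ and $\Theta$ be the block diagonal matrices with $m$ and $n$ blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, respectively. The *Weyl algebra* $\mathcal W_n$ consists of the polynomials in a vector $x_1$ of $2n$ symmetric variables with $[x_1,x_1^T]=2i\Theta$.

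### B. Open quantum systems

The system interacts with $m$ boson fields, whose quadratures satisfy $dW\,dW^T=\Omega\,dt$ with $\Omega=I+iJ\ge0$ [16]. The scattering matrix is the identity. Write the coupling operators as $L_k=P_{2k}-iP_{2k-1}$ with $P_j$ symmetric, and set
$$\delta_j=\operatorname{ad}P_j,\qquad \mathcal L=\partial+\mathcal D,\qquad \mathcal DX=\tfrac12\sum_k\big(L_k^*[X,L_k]+[L_k^*,X]L_k\big).\tag{1}$$
For a Hamiltonian $H$, one has $\partial=\operatorname{ad}H$. The Heisenberg equations are
$$dX=\mathcal LX\,dt+\sum_j\delta_jX\,dW_j,\qquad dy=2JP\,dt+dW.\tag{2}$$

### C. Bilinear QSDEs with arbitrary commutation relations

Let $x$ be a finite vector of symmetric operators which, together with $1$, are linearly independent. Let $V$ be the real span of $1$ and the entries of $x$, and let $\mathcal A$ be the complex algebra generated by $V$. Denote by $V^r$ the complex span of the products of $r$ elements of $V$. Consider
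$$\begin{aligned}dx&=(A_0+Ax)\,dt+\sum_j(B_{0j}+B_jx)\,dW_j,\\ dy&=(C_0+Cx)\,dt+dW,\end{aligned}\tag{3}$$
with real coefficients and $2m$ outputs.

**Definition 1.** System (3) is *physically realizable* if it has the form (2) for some $P$ and some $*$-derivation $\partial$ of $\mathcal A$. In that case, a subspace is *invariant* if it is preserved by $\mathcal L$ and all $\delta_j$. The system is

1. *observable* if $V$ is the smallest invariant subspace containing $1$ and all $P_j$;
2. *nondegenerate* if the center of $\mathcal A$ is $\mathbb C$.

Realizability by a Hamiltonian implies realizability in this sense. Observability is the usual rank condition on $(A,B_j,C)$. Nondegeneracy says that there are no classical variables. For a linear system, it means that the commutation matrix is invertible.

### D. Cascades

**Definition 2.** System (3) is a *stable bilinear-linear cascade* if, after an invertible affine change of variables, $x^T=(x_1^T\ x_2^T)$ and the following hold for some $n\ge0$ and $d\ge1$.

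1. There is a $*$-isomorphism $\mathcal A\cong\mathcal W_n\otimes\mathbb C^{d\times d}$ under which $x_1$ is the canonical vector and the entries of $x_2$ generate $\mathbb C^{d\times d}$.
2. The vector $x_2$ obeys the equations (2) of a $d$-level system $(L^{(2)},H^{(2)})$, with output $y_2$.
3. The remaining equations are
$$dx_1=A_{11}x_1\,dt+B\,dy_2,\qquad dy=C_1x_1\,dt+dy_2,\tag{4}$$
where $A_{11}$ is Hurwitz and
$$A_{11}\Theta+\Theta A_{11}^T+BJB^T=0,\qquad B=\Theta C_1^TJ.\tag{5}$$

Equations (5) are the realizability conditions of [11]. They provide a linear coupling $L^{(1)}$ and a quadratic Hamiltonian $H^{(1)}$. Substituting $dy_2$ into (4) gives the consistency condition of [5].

## III. Some Algebraic Relations

The following identities are standard (compare [19]).

**Lemma 1.** For $X,Y\in\mathcal A$,
$$\mathcal DX=\tfrac12\sum_j\delta_j^2X+\sum_{j,l}J_{jl}\,(\delta_jX)\circ P_l,\tag{6}$$
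$$\mathcal L(XY)=(\mathcal LX)Y+X\mathcal LY+\sum_{j,l}\Omega_{jl}\,\delta_jX\,\delta_lY,\tag{7}$$
$$\operatorname{ad}(\mathcal LX)Y=[\mathcal L,\operatorname{ad}X]Y-\sum_j\operatorname{ad}(\delta_jX)\delta_jY+2\sum_{j,l}J_{jl}\,\delta_jX\circ\delta_lY.\tag{8}$$

A coherent input $u(t)\in\mathbb R^{2m}$ replaces $dW$ by $dW+u\,dt$, and hence $\mathcal L$ by $\mathcal L_u=\mathcal L+\sum_ju_j\delta_j$. Inputs are always piecewise constant. For a physically realizable system, (7) shows that each finite-dimensional space $V^r$ is invariant. The *propagator* is therefore well defined on $\mathcal A$ by
$$\dot\Phi^u_t=\Phi^u_t\mathcal L_{u(t)},\qquad \Phi^u_0=I.$$

**Lemma 2.** If $\omega$ is a state and $\Phi$ is a propagator, then $\omega\Phi$ is a state, and $\omega((\Phi X)^2)\le\omega\Phi(X^2)$ for $X\in V$.

## IV. Commutation Relations of Finite Gain Systems

Put $\Delta=1+x^Tx$ and $\|u\|^2=\int_0^T|u|^2dt$.

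**Definition 3.** A physically realizable system (3) has *finite gain* if there is a constant $c$ such that
$$\int_0^T\omega\Phi_t^u(L^\dagger L)\,dt\le c\big(\omega(\Delta)+T+\|u\|^2\big)\tag{9}$$
for all states $\omega$ on $\mathcal A$, all inputs $u$ and all $T\ge0$.

With $\alpha_k=(u_{2k-1}+iu_{2k})/2$, the incoming photon flux is $|\alpha|^2$ and the outgoing flux is $(L+\alpha)^\dagger(L+\alpha)$. Thus (9) bounds the number of emitted photons linearly in the number received, the elapsed time and the initial mean square. It is modelled on the bounded real property of [11, Definitions 4.1 and 4.3].

The first main result is the following.

**Theorem 1.** For an observable, physically realizable system (3), the following are equivalent.

i. The system is nondegenerate and has finite gain.

ii. The system is a stable bilinear-linear cascade.

**Corollary 1.** Let (3) be physically realizable, observable and nondegenerate, with finite gain.

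a. One has $\partial=\operatorname{ad}H$, where $H$ is the series product Hamiltonian [8]
$$H=H^{(1)}+H^{(2)}+\tfrac1{2i}\big(L^{(1)\dagger}L^{(2)}-L^{(2)\dagger}L^{(1)}\big).$$

b. If the commutators of the variables are affine in $x$, then the Lie algebra $V$ is the direct sum of a Heisenberg algebra of dimension $2n+1$ and a compact semisimple algebra.

c. For each initial state, the mean output differs from the response of the linear stage to $u$ by an amount bounded uniformly in $u$ and $t$.

*Remark:* The following examples show the role of the hypotheses.

1. *A Hurwitz matrix $A$ cannot replace finite gain.* Let $x$ be a basis of $\mathfrak{sl}_3(\mathbb R)$ in a nontrivial irreducible unitary representation, and let $H=0$. Take symmetric couplings given by an orthonormal basis of $\mathfrak{so}(3)$ and one small nonzero symmetric matrix. Then $\mathcal L=\frac12\sum_j\delta_j^2$. The system is observable and nondegenerate, and $A$ is Hurwitz because $\mathfrak{sl}_3(\mathbb R)$ has no $\mathfrak{so}(3)$-fixed vector. Conclusion b fails.
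2. *The constant in (9) must be independent of $T$.* For a planar rotor with angle $\vartheta$ and angular momentum $\ell$, take $H=0$, $L=(\ell,\cos\vartheta)^T$ and $x=(\ell,\cos\vartheta,\sin\vartheta)^T$. This system is observable and nondegenerate, and it satisfies (9) on every bounded horizon. Again b fails.
3. *Observability is needed.* Without it, uncoupled variables generating any algebra with trivial center could be appended.

*Remark:* The central step of the proof uses short, strong input pulses to average the dynamics over a compact group, an idea taken from dynamical decoupling [18]. The averaged dynamics conserves a Casimir element at large amplitudes, and (9) forbids such a quantity from radiating forever.

## V. Physical Realizability of Lossless Input–Output Maps

Let $\mathfrak F$ be the boson Fock space over $L^2(\mathbb R,\mathbb C^m)$, with photon number operator $\mathsf N$. A *lossless scattering operator* is a unitary $\mathsf S$ on $\mathfrak F$ that commutes with $\mathsf N$. Its output field is $y=\mathsf S^*W\mathsf S$.

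**Definition 4.** The operator $\mathsf S$ has a *stable bilinear mean response* if there is a real finite-dimensional system
$$\dot\xi=A\xi+\sum_ju_j(B_{0j}+B_j\xi),\qquad\xi(-\infty)=0,\tag{10}$$
with $A$ Hurwitz, and a matrix $C$, with the following property. For every compactly supported input $u$, the coherent state with $\langle dW\rangle=u\,dt$ gives $\langle dy\rangle=(C\xi+u)\,dt$.

This condition concerns only the first moments of the output. It mentions no system Hilbert space, Hamiltonian or Markov model. The second main result recovers all three.

**Theorem 2.** Let $\mathsf S$ be a lossless scattering operator with a stable bilinear mean response. Then $y$ is the output of a stable bilinear-linear cascade. More precisely, take (10) minimal. Then the QSDE (3) with the same matrices and $A_0=0$, $C_0=0$ has a stationary adapted solution on the finite-photon vectors of $\mathfrak F$. This solution has output $y$ and satisfies Definition 2.

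Thus, if a lossless device obeys finitely many stable Bloch equations of the form (10) exactly, its whole output field is that of a finite-level atom followed by a linear filter.

## VI. Conclusions and Future Research

Observable, nondegenerate, physically realizable bilinear QSDEs of finite gain were classified without prescribing their commutation relations. They are the observable stable bilinear-linear cascades. Such cascades also realize every lossless scattering operator with a stable bilinear mean response.

Three cases are not covered: systems with classical variables, systems whose gain is polynomial rather than linear, and operator-valued scattering. The last admits other algebras. For example, unitaries with $U_1U_2=e^{i\vartheta}U_2U_1$ have closed equations when the scattering matrix is $\operatorname{diag}(U_1,U_2)$, $L=0$ and $H=0$.

## Appendix: Proofs of Results

Throughout, $c$ denotes a constant that may change from line to line.

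*Proof of Lemma 1:* Substituting $L_k=P_{2k}-iP_{2k-1}$ in (1) gives (6). The same substitution in
$$\mathcal D(XY)-(\mathcal DX)Y-X\mathcal DY=\sum_k[L_k^*,X][Y,L_k]$$
gives (7). Applying (7) to $i[X,Y]$ gives (8). ∎

*Proof of Lemma 2:* By composition, it suffices to treat constant $u$. Let $e$ be a basis of $V^r$ consisting of symmetric elements, with $\mathcal L_ue=Fe$ and $\delta_je=F_je$. By (7), the matrix $M_t=\omega\Phi_t(ee^T)$ satisfies
$$\dot M=FM+MF^T+\sum_{j,l}\Omega_{jl}F_jMF_l^T.$$
The last term is a positive map of $M$, since $\Omega\ge0$. Iterating the variation of constants formula gives $M_t\ge e^{tF}M_0e^{tF^T}\ge0$, which proves both claims. ∎

*Proof of Theorem 1:* Assume ii. The center of $\mathcal W_n\otimes\mathbb C^{d\times d}$ is $\mathbb C$, and the moments of $x_2$ are bounded uniformly over all states. Choose $\Pi>0$ with $A_{11}^T\Pi+\Pi A_{11}=-2I$. By (4) and (7),
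$$\omega\big(\mathcal L_u(x_1^T\Pi x_1)\big)\le-\omega(x_1^Tx_1)+c(1+|u|^2)$$
for every state. Integration gives (9).

Now assume i. The proof of ii has seven steps.

**Step 1. States of large amplitude.** Differentiate propagators with respect to the lengths of their constant pieces. By observability, $V$ is spanned by $1$ and the elements $\Phi_t^vP_j$ with $0\le t\le1$, and finitely many inputs $v$ suffice. Each element of $V$ is therefore a constant plus a finite sum of integrals $\int_0^1f(t)\Phi_t^vP_j\,dt$ with $f$ continuous. The Cauchy–Schwarz inequality and Lemma 2 give
$$\omega(\Delta)\le c+c\sum_v\int_0^1\omega\Phi_t^v(P^TP)\,dt.$$
Since $P^TP-L^\dagger L\in V$, replacing $P^TP$ by $L^\dagger L$ costs at most $c\,\omega(\Delta)^{1/2}$, which can be absorbed on the left. Apply the resulting inequality to $\omega\Phi_T^u$, and use (9) for $u$ followed by $v$. This yields
$$\omega\Phi_T^u(\Delta)\le c\big(\omega(\Delta)+T+\|u\|^2\big).\tag{11}$$

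Let $\mathcal C$ be the set of limits $\phi=\lim r_k\omega_k|_{V^2}$, where the $\omega_k$ are states and $0\le r_k\to0$. It is a closed convex cone. It is stable under composition with propagators and with $*$-automorphisms preserving $V$. Each $\phi\in\mathcal C$ vanishes on $V$, by Cauchy–Schwarz. Passing to the limit in (11) and (9) gives
$$\phi\Phi_T^u(\Delta)\le c\,\phi(\Delta),\qquad\int_0^T\phi\Phi_t^u(P^TP)\,dt\le c\,\phi(\Delta).\tag{12}$$
The energy of the input does not appear in these bounds.

The *null space* of a subcone consists of those $X\in V$ with $\phi(X^2)=0$ for all $\phi$ in the subcone. If the subcone is stable under propagators, its null space is invariant by Lemma 2. Let $V_0\ni1$ be the null space of $\mathcal C$. For $X\in V_0$ and $\epsilon>0$,
$$\omega(X^2)\le\epsilon\,\omega(\Delta)+c_\epsilon\quad\text{for all states }\omega.\tag{13}$$
Otherwise there would be states with $\omega_k(X^2)>\epsilon\,\omega_k(\Delta)+k$. A limit point $\phi$ of $\omega_k/\omega_k(\Delta)$ would then lie in $\mathcal C$ and have $\phi(X^2)\ge\epsilon$.

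The states span the dual of $V$. Hence (11) and (13) imply that, for every $\epsilon>0$,
$$\big\|\Phi_T^u|_{V_0}\big\|\le\epsilon\,(T+\|u\|^2)^{1/2}+c_\epsilon.\tag{14}$$

**Step 2. The group of pulses.** Let $G\subset GL(V)$ be generated by the maps $e^{s\delta_j}$, $s\in\mathbb R$. It is the connected Lie subgroup whose Lie algebra is generated by the $\delta_j$, and it acts on $\mathcal A$ by $*$-automorphisms. For $g=\prod_ae^{s_a\delta_{j_a}}$, put
$$g_\tau=\prod_ae^{\tau\mathcal L+s_a\delta_{j_a}}=g+O(\tau).$$
This is a propagator with $T=O(\tau)$ and $\|u\|^2=O(1/\tau)$.

*The group $G$ is bounded on $V/V_0$ and on $V_0$.* On $V/V_0$, use the norm
$$\|X\|^2=\sup\{\phi(X^2):\phi\in\mathcal C,\ \phi(\Delta)\le1\}.$$
Boundedness follows from the first inequality in (12), applied to $g_\tau$ as $\tau\to0$. For $V_0$, argue by induction on the dimension of an invariant subquotient $E$.

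Suppose first that $E$ is irreducible. By (14), the powers of any propagator grow at most like $\sqrt k$. Its spectral radius on $E$ is thus at most one, and the traces of propagators are uniformly bounded. The propagators form a semigroup that spans a simple algebra, on which the trace form is nondegenerate. Pairing with a basis of propagators shows that the semigroup is bounded (this is Burnside's argument). Its closure contains $G|_E$.

Otherwise, the propagators are block triangular on $E$, and $G$ is orthogonal on the two diagonal blocks for suitable inner products. Fix $g\in G$ and $0<\eta\le1$, and take $\tau=\eta/k$. For $r\le k$, the diagonal blocks of $g_\tau^r$ and $g^r$ differ by $O(\eta)$. The off-diagonal block of a $k$th power is a sum of $k$ terms, so
$$\|g_\tau^k-g^k\|\le c\eta k,$$
with $c$ independent of $\eta$. By (14), $\|g_\tau^k\|=o(k)$ for fixed $\eta$. Hence $\|g^k\|=o(k)$.

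Every $g|_E$ is therefore semisimple, with eigenvalues of modulus one. It follows that $-\operatorname{tr}\zeta^2$ is a positive definite invariant form on the Lie algebra of $G|_E$. That algebra is the sum of a compact semisimple algebra and its center. The first summand generates a compact group, by Weyl's theorem. The second consists of commuting semisimple maps with imaginary spectrum. So $G|_E$ is bounded.

**Step 3. Averaging.** Let $\hat G$ be the Zariski closure of $G$ in $GL(V)$. Preserving the relations of $\mathcal A$ is an algebraic condition, so $\hat G$ acts by $*$-automorphisms. It preserves every $G$-invariant subspace.

Compact linear groups are Zariski closed, and images of real algebraic groups under algebraic homomorphisms are closed. Hence the image of $\hat G$ in $GL(V_0)\times GL(V/V_0)$ is the closure of the image of $G$, a compact connected group. The kernel is $I+\mathfrak n$, where $\mathfrak n$ is a vector space of derivations $D$ with $DV\subset V_0$ and $DV_0=0$. An extension of a compact group by a vector group splits [10]. Thus
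$$\hat G=K\ltimes(I+\mathfrak n),$$
where $K$ is compact and connected, with Lie algebra $\mathfrak k$, and the $K$-components of the elements of $G$ are dense in $K$. The group $I+\mathfrak n$ fixes every $\phi\in\mathcal C$, because $\phi$ vanishes on $V_0V+VV_0$.

Using Haar measure, put
$$\bar X=\int_KkX\,dk,\qquad\bar{\mathcal L}=\int_Kk\mathcal Lk^{-1}dk,\qquad\bar\partial=\int_Kk\partial k^{-1}dk.$$
By the Lie–Trotter formula, $e^{t\bar{\mathcal L}}$ preserves $\mathcal C$ and satisfies the inequality of Lemma 2. Moreover,
$$\int_0^\infty\phi\big(e^{t\bar{\mathcal L}}\,\overline{P^TP}\big)\,dt\le c\,\phi(\Delta),\qquad\phi\in\mathcal C.\tag{15}$$
To see this, insert pulses $g_\tau$ between periods of zero input in (12), and let $\tau\to0$. Since $ge^{t\mathcal L}=e^{tg\mathcal Lg^{-1}}g$, the second bound in (12) persists when generator and integrand are switched among the pairs $(g\mathcal Lg^{-1},g(P^TP))$, $g\in G$. On $\mathcal C$, each $g$ acts as its $K$-component, so by density all $g\in K$ are allowed. Rapid periodic switching gives convex combinations of these pairs and, in the limit, their Haar average. Finally let $T\to\infty$.

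Let $V_b\supset V_0$ be the largest invariant subspace of $V$ annihilated by $\mathfrak n$, and let $\mathcal B$ be the algebra it generates. By (7), $\mathcal B$ and $\mathcal M=\operatorname{span}\mathcal BV\mathcal B$ are invariant. By maximality, $V\cap\mathcal B=V_b$. Set
$$\mathcal C_b=\{\phi\in\mathcal C:\phi(V^2\cap\mathcal M)=0\}.$$
This cone is stable under propagators, $K$ and $e^{t\bar{\mathcal L}}$.

*The null space of $\mathcal C_b$ is $V_b$.* It is invariant and contains $V_b$. For $D\in\mathfrak n$ and any state $\omega$, the functional $\omega D^2=\lim_{s\to\infty}2s^{-2}\omega e^{sD}$ lies in $\mathcal C_b$. Since $\omega D^2(X^2)=2\omega((DX)^2)$, the null space is annihilated by $\mathfrak n$. This proves the claim.

**Step 4. Splitting the couplings.** Let $\mathcal T\supset\mathfrak n$ be the space of $*$-derivations $D$ with $D\mathcal B=0$ and $DV\subset\mathcal B$. Any two of them commute, since both products vanish on $V$. Put
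$$\mathfrak t=\{Q\in V:\operatorname{ad}Q\in\mathcal T\}.$$
The aim of this step is to prove
$$P_j\in V_b+\mathfrak t.\tag{16}$$

*(a) Decomposition.* Let $\mathfrak g\subset V$ be the Lie algebra generated by $1$ and the $P_j$, with bracket $i[\cdot,\cdot]$. A linear Lie algebra and its algebraic hull have the same derived algebra [3, Corollary 7.9], so $[\mathfrak k,\mathfrak k]\subset\operatorname{ad}\mathfrak g$. Choose a $K$-invariant subspace $\mathfrak s\subset\mathfrak g$ that $\operatorname{ad}$ maps isomorphically onto $[\mathfrak k,\mathfrak k]$.

Let $\mathfrak u=\{Q\in\mathfrak g:\operatorname{ad}Q\in\mathfrak n\}$. The group $K$ acts trivially on $\mathfrak g/(\mathfrak s+\mathfrak u)$, which embeds in $\mathfrak k/[\mathfrak k,\mathfrak k]$. It also acts trivially on $\mathfrak u/(\mathfrak u\cap V_0)$, since $\delta_jQ=-\operatorname{ad}(Q)P_j\in V_0$ for $Q\in\mathfrak u$. By complete reducibility,
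$$P_j=p_j+s_j+z_j,\qquad p_j=\bar P_j,\quad s_j\in\mathfrak s,\quad z_j\in\mathfrak u\cap V_0,\quad \bar s_j=\bar z_j=0.$$
The elements $kz_j$ lie in $\mathfrak t\cap V_b$, and so commute with each other. Elements of $\mathfrak s$ commute with all $K$-fixed elements of $\mathcal A$. With $R=\sum_j\overline{s_j^2}$,
$$\overline{P^TP}\equiv\sum_jp_j^2+R\pmod{\mathcal M}.\tag{17}$$

*(b) The terms $s_j$.* The element $R$ is $K$-fixed and is a polynomial in $\mathfrak s$. It therefore commutes with $\mathfrak s$ and with all $K$-fixed elements. For $s\in\mathfrak s$, one has $\operatorname{ad}(\bar\partial s)=[\bar\partial,\operatorname{ad}s]=0$. By nondegeneracy $\bar\partial s$ is a scalar, so $\bar\partial R\in V$.

Next, expand $\mathcal DR$ by (6), using $\delta_jR=i[z_j,R]$. Put $r_l=p_l+s_l$, which commutes with $R$. The terms containing some $r_l$ are multiples of $[X,R]$, with $X=z_j\circ r_l$ or $X=[r_j,z_j]$. Their averages $[\bar X,R]$ vanish. The other terms are multiples of $[z_j,[z_j,R]]$ and $[z_j,R]\circ z_l$, and lie in $\mathcal M$. Consequently,
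$$\bar{\mathcal L}R=\bar\partial R+\overline{\mathcal DR}\in\mathcal M.$$
For $\phi\in\mathcal C_b$, the function $\phi(e^{t\bar{\mathcal L}}R)$ is thus constant. It is integrable by (15) and (17), so $\phi(R)=0$. The nonnegative continuous function $k\mapsto\phi((ks_j)^2)$ then vanishes. Hence $s_j\in V_b$.

*(c) The terms $p_j$.* Let $\mathfrak c$ be the center of $\mathfrak k$. Let $\mathfrak h$ consist of the $K$-fixed $X\in V$ such that $\operatorname{ad}X=S+D$ with $S\in\mathfrak c$ and $D\in\mathcal T$. It contains the $p_j$. Each such $D$ commutes with $K$, so the derivations $\operatorname{ad}X$, $X\in\mathfrak h$, commute with each other. By nondegeneracy,
$$\theta(X,Y)=i[X,Y]$$
is a real number for $X,Y\in\mathfrak h$. Define
$$\tilde{\mathcal L}X=\bar{\mathcal L}X-2\sum_{j,l}J_{jl}\,\theta(p_j,X)\,p_l,\qquad X\in\mathfrak h.$$

Apply (8) to the generator $k\mathcal Lk^{-1}$, whose couplings are $kP_j$, and integrate over $K$. Here
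$$\operatorname{ad}(kP_j)X=\theta(p_j,X)-kSz_j.$$
Also $\int_K kSz_j\otimes kr_l\,dk=0$, because $Sr_l=0$ and the Haar average annihilates the range of $S\otimes I+I\otimes S$. Finally, $[\bar{\mathcal L},S]=0$, and $\operatorname{ad}(kSz_j)\operatorname{ad}(kz_j)$ vanishes on $V$. For $Y\in V$ this leaves
$$\operatorname{ad}(\tilde{\mathcal L}X)Y=[\bar{\mathcal L},D]Y-2\sum_{j,l}J_{jl}\int_K(kSz_j)\circ\operatorname{ad}(kz_l)Y\,dk.\tag{18}$$
The right side lies in $\mathcal B$, and it vanishes for $Y\in V_b$. Therefore $\tilde{\mathcal L}\mathfrak h\subset\mathfrak h\cap\mathfrak t$, and $\bar{\mathcal L}\mathfrak h\subset\mathfrak h$.

If $Y\in\mathfrak h$ and $\operatorname{ad}Y=S'+D'$, the integral in (18) is $-\overline{(Sz_j)(S'z_l)}$. The maps $S$ and $S'$ commute and are skew for the symmetric pairing $(z,z')\mapsto\overline{zz'}$. This expression is thus symmetric in $j,l$, and the sum vanishes. Hence
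$$\theta(\tilde{\mathcal L}X,Y)=-\theta(X,\bar{\mathcal L}Y),\qquad X,Y\in\mathfrak h.\tag{19}$$

Let $\mathfrak h_1\subset\mathfrak h$ be the span of the elements $\bar{\mathcal L}^rp_j$, $r\ge0$. It is preserved by $\tilde{\mathcal L}$. Put $\mathfrak h_0=\mathfrak h_1\cap V_b$. Some $\phi\in\mathcal C_b$ is positive definite on $V/V_b$, since finitely many elements of the cone have common null space $V_b$. By (15), (17) and Lemma 2, each $e^{t\bar{\mathcal L}}p_j$ is square integrable in $V/V_b$. So $\bar{\mathcal L}$ is Hurwitz on $\mathfrak h_1/\mathfrak h_0$.

Let $\mathfrak r$ be the radical of $\theta$ on $\mathfrak h_1$. It contains $\mathfrak h_0$, which is annihilated by $\mathfrak c$ and $\mathcal T$. On $\mathfrak r$ the maps $\tilde{\mathcal L}$ and $\bar{\mathcal L}$ agree, and they preserve $\mathfrak r$ by (19). Thus $\tilde{\mathcal L}$ is invertible on $\mathfrak r/\mathfrak h_0$. By (19), it is also invertible on $\mathfrak h_1/\mathfrak r$. It follows that
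$$\mathfrak h_1=\tilde{\mathcal L}\mathfrak h_1+\mathfrak h_0\subset\mathfrak t+V_b.$$
This proves (16).

**Step 5. The oscillators.** By (16), any $z$ in the center $\mathcal Z$ of $\mathcal B$ has $\delta_jz=0$. Then (8) reads
$$\mathcal L[z,X]=[\mathcal Lz,X]+[z,\mathcal LX].$$
Taking $X\in\mathcal B$ gives $\mathcal L\mathcal Z\subset\mathcal Z$. The elements of $V$ that commute with $\mathcal Z$ therefore form an invariant subspace containing $1$ and the $P_j$. Observability and nondegeneracy give $\mathcal Z=\mathbb C$.

In particular, $\mathfrak t\cap V_b=\mathbb R$. For $Q,Q'\in\mathfrak t$, the element $\theta(Q,Q')=i[Q,Q']$ lies in $\mathcal Z$, so it is a scalar. By (16), so is $\delta_jQ$. Define
$$\hat{\mathcal L}Q=\mathcal LQ-2\sum_{j,l}J_{jl}(\delta_jQ)P_l,\qquad Q\in\mathfrak t.$$
By (8), $\operatorname{ad}(\hat{\mathcal L}Q)=[\mathcal L,\operatorname{ad}Q]\in\mathcal T$. So $\hat{\mathcal L}\mathfrak t\subset\mathfrak t$, and $V_b+\mathfrak t$ is invariant. Observability gives
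$$V=V_b+\mathfrak t.$$
Since the center of $\mathcal A$ is trivial, $\theta$ is a symplectic form on $\mathfrak t/\mathbb R\cong V/V_b$. Let $2n$ be the dimension of this space.

Now $\delta_jV\subset V_b$, so $V/V_b$ is spanned by the classes of $\mathcal L^rP_j$. By (12) with $u=0$ and Lemma 2, $\mathcal L$ is Hurwitz on $V/V_b$. The formula for $\operatorname{ad}(\hat{\mathcal L}Q)$ shows that $-\hat{\mathcal L}$ is its $\theta$-adjoint, which is also Hurwitz. Because $\hat{\mathcal L}1=0$, the space $\hat{\mathcal L}\mathfrak t$ is a complement to $\mathbb R$ in $\mathfrak t$, and it is preserved by $\hat{\mathcal L}$.

Choose a basis $x_1$ of this complement with $[x_1,x_1^T]=2i\Theta$, and a basis $(1,x_2)$ of $V_b$. The algebra $\mathcal W_n$ is central simple, and $x_1$ commutes with $\mathcal B$. Hence
$$\mathcal A\cong\mathcal W_n\otimes\mathcal B.$$
Write $\hat{\mathcal L}x_1=\hat Ax_1$ and $2JP=C_1x_1+2Jb$, with $b_j\in V_b$. The matrix with columns $\delta_jx_1$ is $B=\Theta C_1^TJ$. With $A_{11}=\hat A+BC_1$,
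$$\mathcal L_ux_1=\hat Ax_1+B(2JP+u)=A_{11}x_1+B(2Jb+u).\tag{20}$$
The matrix $A_{11}$ represents $\mathcal L$ on $V/V_b$, so it is Hurwitz. Applying (7) to $[x_1,x_1^T]$ gives the first equation of (5). Thus (4) and (5) hold with $dy_2=2Jb\,dt+dW$.

On $\mathcal B$, one has $\delta_j=\operatorname{ad}b_j$. By (7), $\mathcal L|_{\mathcal B}$ differs from the dissipator with couplings $b$ by a $*$-derivation $\partial'$. So $x_2$ obeys a physically realizable, nondegenerate system with output $y_2$. This upstream system is observable. Indeed, if $V'\subset V_b$ is invariant and contains $1$ and the $b_j$, then $V'+\mathfrak t$ is invariant and contains the $P_j$. It equals $V$, which forces $V'=V_b$.

**Step 6. The upstream variables are bounded.** Choose $\Pi>0$ with $\hat A^T\Pi+\Pi\hat A=2I$. By the first equality in (20),
$$\phi\big(\mathcal L_u(x_1^T\Pi x_1)\big)\ge\phi(x_1^Tx_1)-c\,\phi(P^TP),\qquad\phi\in\mathcal C.$$
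Integrating and using (12) gives $\int_0^T\phi\Phi_t^u(x_1^Tx_1)\,dt\le c\,\phi(\Delta)$. The same bound then holds for $b^Tb$.

Let $\mathcal C'$ be the cone of Step 1 formed from the states of $\mathcal B$. Tensoring states with the oscillator vacuum extends each $\phi'\in\mathcal C'$ to some $\phi\in\mathcal C$ with $\phi(\Delta)\le c\,\phi'(x_2^Tx_2)$. The upstream system therefore satisfies the second bound in (12). Since $I+\mathfrak n$ acts trivially on $\mathcal B$, the argument for (15) applies. With $R'=\overline{b^Tb}$, it gives
$$\int_0^\infty\phi'(e^{t\bar{\mathcal L}}R')\,dt<\infty.$$

On $\mathcal B$, each $\delta_j$ agrees with an element of $\mathfrak k$. Hence $\delta_jR'=0$. Also, $\bar\partial'b_j$ is central in $\mathcal B$, so it is a scalar. Therefore $\bar{\mathcal L}R'=\bar\partial'R'\in V_b$, and the integrand above is constant. It follows that $\phi'(R')=0$.

The null space of $\mathcal C'$ thus contains the $b_j$. By observability it is all of $V_b$. Inequality (13) for $\mathcal B$ now gives $\omega(x_2^Tx_2)\le\frac12\omega(x_2^Tx_2)+c$ for every state. So $\mathcal B$ consists of bounded operators.

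**Step 7. The upstream algebra is a matrix algebra.** The following results of ring theory are used, for algebras over $\mathbb C$.

- **(F1)** A nonnegatively graded algebra is Noetherian if its quotient by a central homogeneous element of positive degree is Noetherian [1, Lemma 8.2]. A filtered algebra is Noetherian if its associated graded algebra is [15, §1.6].
- **(F2)** A semiprime Noetherian algebra embeds in a finite product of matrix rings over division rings (Goldie). It has finitely many minimal primes, which intersect in zero and are stable under derivations [15, Chapters 2 and 14].
- **(F3)** A semigroup of nilpotent matrices over a division ring is simultaneously strictly triangularizable (Levitzki; see [12]).
- **(F4)** A prime algebra $\mathcal E$ has a central closure $\mathbb F\mathcal E$, where the field $\mathbb F$ is its extended centroid. Derivations extend to $\mathbb F\mathcal E$ and preserve $\mathbb F$. If $\sum_ra_rXa_r'=0$ for all $X\in\mathcal E$, and the $a_r$ are independent over $\mathbb F$, then all $a_r'=0$ (Martindale; see [2]).
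- **(F5)** In a semiprime algebra with a polynomial identity, every nonzero ideal contains a nonzero central element [17]. A simple unital algebra with a polynomial identity is finite-dimensional over its center (Kaplansky; see [15, §13.3]).

In this step, $V$ denotes the complexification of $V_b$.

*(a) The algebra $\mathcal B$ is semiprime and Noetherian.* If $X$ lies in a nilpotent ideal, then $X^*X$ is symmetric and nilpotent, so $X=0$.

Let $E_0=\mathbb C$, and let $E_1$ be the Lie algebra generated by $1$ and the $b_j$. Let $E_{r+1}$ be the smallest space containing $E_r+\mathcal LE_r$ that is stable under the $\delta_j$. By observability, these spaces exhaust $V$. Put $I_r=\operatorname{span}(E_rV+VE_r)$. Then
$$[E_r,V]\subset I_{r-1}.$$
For $r=1$ this says $[E_1,V]\subset V$, which holds. For the induction step, (7) gives $\mathcal LI_{r-1}\subset I_r$, and then (8) gives $[\mathcal LE_r,V]\subset I_r$. The set of $X\in V$ with $[X,V]\subset I_r$ is stable under the $\delta_j$, so it contains $E_{r+1}$.

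Hence $\bigoplus_rV^r/V^{r-1}$ has a finite sequence of generators of degree one, each central modulo its predecessors. By (F1), $\mathcal B$ is Noetherian.

*(b) Each $\delta_j$ satisfies a polynomial equation on $\mathcal B$.* Since $\delta_j$ acts through $\mathfrak k$, the algebra $\mathcal B$ is graded by the eigenvalues $\lambda$ of $-i\delta_j$. These lie in a finitely generated group $\Lambda\subset\mathbb R$ and satisfy $|\lambda|\le2\|b_j\|$. Every homogeneous element of nonzero degree is therefore nilpotent.

Let $\nu:\Lambda\to\mathbb Z$ be a homomorphism. The homogeneous elements with $\nu(\lambda)>0$ form a semigroup of nilpotent elements. By (F2) and (F3), there is a $k$ such that any product of $k$ of them vanishes. A word in homogeneous generators with sufficiently large $\nu$-degree contains $k$ consecutive subwords of positive $\nu$-degree, so it vanishes. Apply this to the coordinates of $\Lambda\cong\mathbb Z^q$ and their negatives. Only finitely many eigenvalues occur, which proves the claim.

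*(c) The algebra $\mathcal B$ satisfies a polynomial identity.* Let $\mathcal E$ be its quotient by a minimal prime. By (F2) and (F4), the maps $\partial'$, $\delta_j$ and $\mathcal L$ act on $\mathbb F\mathcal E$, and (7) still holds. Expanding the equation from (b) gives $\sum_rb_j^rXa_r'=0$ for all $X$, with a nonzero scalar as the top coefficient. By (F4), $b_j$ is algebraic over $\mathbb F$.

Consider the graded $\mathbb F$-algebra
$$\mathcal R=\bigoplus_r\mathbb FV^r/\mathbb FV^{r-1},$$
on which $\mathcal L$ and the $\delta_j$ act. Let $N$ be the $\mathbb F$-space of elements of degree one that generate a nilpotent ideal. It contains the class of each $b_j$, which is central and nilpotent. As $N$ is finite-dimensional, it generates an ideal $\mathcal I$ with $\mathcal I^k=0$ for some $k$. The automorphisms $e^{s\delta_j}$ preserve $N$, so $\delta_jN\subset N$ and $\delta_j\mathcal I\subset\mathcal I$.

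The classical proof that derivations preserve radicals now extends to $\mathcal L$. By (7), $\mathcal I+\mathcal L\mathcal I$ is an ideal. For $a_1,\dots,a_k\in\mathcal I$,
$$0=\mathcal L^k(a_1\cdots a_k)\equiv k!\,(\mathcal La_1)\cdots(\mathcal La_k)\pmod{\mathcal I},$$
since every other term has a factor to which $\mathcal L$ was not applied. So $\mathcal I+\mathcal L\mathcal I$ is nilpotent, and $\mathcal LN\subset N$.

By observability, $N$ is the whole degree one part of $\mathcal R$. Then $\mathcal R$, and hence $\mathbb F\mathcal E$, is finite-dimensional over $\mathbb F$. Each of the finitely many quotients $\mathcal E$ thus satisfies a standard identity, and so does $\mathcal B$.

The center of $\mathcal B$ is $\mathbb C$. By (F5), $\mathcal B$ is simple and finite-dimensional. Being a $*$-algebra of operators, it is $*$-isomorphic to $\mathbb C^{d\times d}$. Every $*$-derivation of this algebra is inner, so $\partial'=\operatorname{ad}H^{(2)}$ with $H^{(2)}$ Hermitian. Together with Step 5, this proves ii. ∎

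*Proof of Corollary 1:* The series product of the two stages has the same QSDE as the system [8]. Its Hamiltonian derivation agrees with $\partial$ on the generators, which gives a.

For b, $V_b=V\cap\mathcal B$ is a Lie algebra of Hermitian matrices generating $\mathbb C^{d\times d}$. It is therefore the direct sum of $\mathbb R$ and a compact semisimple algebra. It commutes with the Heisenberg algebra $\mathfrak t$, and $V=V_b+\mathfrak t$.

Statement c follows from (20), because $b$ is bounded and $A_{11}$ is Hurwitz. ∎

*Proof of Theorem 2:* Removing the unreachable and unobservable parts of (10) leaves $A$ Hurwitz, so take (10) minimal.

Call an operator on the finite-photon vectors *banded* if it is bounded on each photon number sector and changes the photon number by at most a fixed amount. Banded operators form a $*$-algebra. Each is determined by its *symbol*, that is, its coherent state expectation read as a formal power series in $u$.

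*The stationary solution.* In the Volterra series of $\xi(t)$, replace $u\,dt$ by $dW$. The kernels are square integrable because $A$ is Hurwitz. This gives a series of normally ordered terms, each banded, with some number $a$ of creators and $a'$ of annihilators.

The difference $|a-a'|$ is bounded over the nonzero terms. To see this, rotate the phase of the input by $\vartheta$. Since $\mathsf S$ commutes with $\mathsf N$, $C\xi(t)$ is a trigonometric polynomial of degree at most one in $\vartheta$. Suppose an affine function of $\xi(t)$ has degree at most $k$ for all $u$ and $t$. Differentiate it using (10), with the next input value chosen freely. Its drift and input coefficients then have degree at most $k+1$. By observability, the degree of $\xi$ is bounded.

Only finitely many terms of the series therefore act on each sector. Its sum $x(t)$ is banded, symmetric, adapted and stationary, with symbol $\xi(t)$. Comparing symbols shows that $x$ and $y$ satisfy (3). Reachability makes $1$ and the entries of $x$ linearly independent. Let $\mathcal A$ be generated by $x(0)$, and write $X(t)$ for the time translate of $X\in\mathcal A$.

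*Physical realizability.* Between fixed sectors, a polynomial in $x(t)$ involves finitely many terms of the series. The quantum Itô formula [16] thus gives it a differential
$$X_0(t)\,dt+\sum_jX_j(t)\,dW_j.$$
If such a differential vanishes, all its coefficients vanish. Indeed, its symbol is affine in the current input value, while the symbols of the coefficients depend only on the past. By stationarity, every relation among the entries of $x(0)$ holds at all times. So $\mathcal L$ and the derivations $\delta_j$ are well defined on $\mathcal A$, and they satisfy (7).

An increment $Y$ of $y$ ending at time $t_0$ commutes with later increments of $y$, since $\mathsf S$ is unitary. It also commutes with later increments of $W$, by adaptedness. Hence it commutes with $Cx(t)$ for $t\ge t_0$. By the previous paragraph, the $X\in V$ with $[X(t),Y]=0$ for all $t\ge t_0$ form an invariant subspace. By observability, this subspace is $V$.

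Thus $[X(t),y_l(t)-y_l(0)]=0$ for $X\in V$ and $t\ge0$. The $dt$ coefficient of its differential is
$$[X,(Cx)_l]+2i\sum_jJ_{jl}\,\delta_jX=0.$$
With $2JP=Cx$, this says that $\delta_j=\operatorname{ad}P_j$. By (7), $\partial=\mathcal L-\mathcal D$ is a $*$-derivation. The system is therefore physically realizable and observable.

*Nondegeneracy.* The center of $\mathcal A$ is annihilated by the $\delta_j$ and preserved by $\mathcal L$. A central element $Z$ therefore satisfies $Z(0)=(e^{t\mathcal L}Z)(-t)$ for all $t\ge0$. Choosing $-t$ before the support of $u$ shows that its symbol is constant. So $Z$ is a scalar.

*Finite gain.* Let $\mathsf N_+$ and $\mathsf N_-$ count the output photons after and before time zero. Then $\mathsf N_++\mathsf N_-=\mathsf N$. The operator $\mathsf N_-$ commutes with $\mathcal A$, since the past output does.

The algebra $\mathcal A$ acts faithfully on the finite-photon vectors $\psi$ that are in the vacuum after time zero. For these vectors, $\langle\psi,X(t)\psi\rangle=\langle\psi,(e^{t\mathcal L}X)\psi\rangle$. The output annihilator of a step function $f$ supported in $t>0$ maps $\psi$ to $\int f^\dagger L(t)\psi\,dt$. Parseval's identity gives
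$$\int_0^\infty\langle\psi,e^{t\mathcal L}(L^\dagger L)\psi\rangle\,dt=\langle\psi,\mathsf N_+\psi\rangle<\infty.$$
These vector functionals span the dual of $V^2$. Hence
$$N_0=\int_0^\infty e^{t\mathcal L}(L^\dagger L)\,dt$$
converges in $V^2$. It satisfies $\mathcal LN_0=-L^\dagger L$, and it is nonnegative in every state by Lemma 2.

On the vectors $\psi$, the operator $N_0$ is the compression of $\mathsf N-\mathsf N_-$. So $[N_0,L]=[\mathsf N,L]=-L$. It follows that
$$\mathcal L_uN_0=|\alpha|^2-(L+\alpha)^\dagger(L+\alpha).$$
Integrating in an arbitrary state, and using $\omega(N_0)\le c\,\omega(\Delta)$, gives (9). Theorem 1 now completes the proof. ∎

## References

[1] M. Artin, J. Tate and M. Van den Bergh, "Some algebras associated to automorphisms of elliptic curves," in *The Grothendieck Festschrift*, vol. I, Birkhäuser, 1990, pp. 33–85.

[2] K. I. Beidar, W. S. Martindale III and A. V. Mikhalev, *Rings with Generalized Identities*, Marcel Dekker, 1996.

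[3] A. Borel, *Linear Algebraic Groups*, 2nd ed., Springer, 1991.

[4] L. A. Duffaut Espinosa, Z. Miao, I. R. Petersen, V. Ugrinovskii and M. R. James, "Physical realizability of multi-level quantum systems," arXiv:1208.3516, 2012.

[5] L. A. Duffaut Espinosa, Z. Miao, I. R. Petersen, V. Ugrinovskii and M. R. James, "Physical realizability conditions for mixed bilinear-linear quantum cascades with pure field coupling," arXiv:1307.7483, 2013.

[6] J. Emerson, "Finite realizations and effective memory in nonlinear quantum filtering," arXiv:2609.09663, 2026.

[7] M. F. Emzir, M. J. Woolley and I. R. Petersen, "On physical realizability of nonlinear quantum stochastic differential equations," arXiv:1612.07877, 2016.

[8] J. Gough and M. R. James, "The series product and its application to quantum feedforward and feedback networks," *IEEE Trans. Automat. Control*, vol. 54, pp. 2530–2544, 2009.

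[9] T. Grigoletto, L. Viola and F. Ticozzi, "Model reduction for controlled quantum Markov dynamics," arXiv:2510.25546, 2025.

[10] G. Hochschild, *The Structure of Lie Groups*, Holden-Day, 1965.

[11] M. R. James, H. I. Nurdin and I. R. Petersen, "$H^\infty$ control of linear quantum stochastic systems," *IEEE Trans. Automat. Control*, vol. 53, pp. 1787–1803, 2008.

[12] I. Kaplansky, *Fields and Rings*, 2nd ed., University of Chicago Press, 1972.

[13] A. I. Maalouf and I. R. Petersen, "Bounded real properties for a class of annihilation-operator linear quantum systems," *IEEE Trans. Automat. Control*, vol. 56, pp. 786–801, 2011.

[14] A. I. Maalouf and I. R. Petersen, "On the lossless property of a class of nonlinear quantum systems," arXiv:1208.5113, 2012.

[15] J. C. McConnell and J. C. Robson, *Noncommutative Noetherian Rings*, American Mathematical Society, 2001.

[16] K. R. Parthasarathy, *An Introduction to Quantum Stochastic Calculus*, Birkhäuser, 1992.

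[17] L. H. Rowen, "Some results on the center of a ring with polynomial identity," *Bull. Amer. Math. Soc.*, vol. 79, pp. 219–223, 1973.

[18] L. Viola, E. Knill and S. Lloyd, "Dynamical decoupling of open quantum systems," *Phys. Rev. Lett.*, vol. 82, pp. 2417–2421, 1999.

[19] I. G. Vladimirov and I. R. Petersen, "Characterization and moment stability analysis of quasilinear quantum stochastic systems with quadratic coupling to external fields," arXiv:1205.3269, 2012.

[20] I. G. Vladimirov and I. R. Petersen, "Moment dynamics and observer design for a class of quasilinear quantum stochastic systems," arXiv:2012.08212, 2020.

[21] J. Zhang, Y.-X. Liu, R.-B. Wu, K. Jacobs, S. K. Ozdemir, L. Yang, T.-J. Tarn and F. Nori, "Nonlinear quantum input-output analysis using Volterra series," arXiv:1407.8108, 2014.

[22] B. Žunkovič, "Closed hierarchy of correlations in Markovian open quantum systems," arXiv:1310.2278, 2013.
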